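# Price-setting with Split Shipments: The Exact Power of a Prize-collecting Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A carrier designs a network and posts a price for every ordered pair of locations. If customers can only accept or reject the price of their own relation, this bilevel problem is known to be solvable by one call to an oracle for a prize-collecting design problem. We study customers who instead book the cheapest sequence of the carrier's services. We assume that unit costs satisfy the triangle inequality and that there are no setup costs.

Our main result is that the best approximation ratio of efficient oracle-based algorithms is then exactly $1/4$. One call achieves this ratio. If the feasible networks are accessible only through the oracle, every better constant requires exponentially many calls, even for randomized algorithms. The proof rests on a sharp economic bound: splitting never destroys more than three quarters of the optimal profit, and the loss can be arbitrarily close to three quarters.

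For a given network, a randomized LP rounding algorithm achieves the ratio $3/8-\varepsilon$. Its guarantee approaches $1/2$ on instances whose optimum is barely affected by splitting. Under the Unique Games Conjecture, exceeding $1/2$ is NP-hard even on such instances.

## 1 Introduction

The profit of a transportation network depends jointly on its design, its prices and the reaction of its customers. Pommerening, Hügging, Henke, Buchheim and Clausen [16] model this interaction as a bilevel hub location problem. The leader builds a network and posts a unit price for each origin–destination relation, and each customer ships if the bill fits their budget. The authors ask how much difficulty the customers add to the design problem, and they show that one call to a prize-collecting oracle solves the entire bilevel problem. An earlier transformation in the same spirit, for facility location, is due to Erlenkotter [7].

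The reduction in [16] treats each relation as a separate market, because customers do not compare routes. The resulting prices give them good reason to do so. In the optimal solution in Figure 2 of [16], a unit from Denver to Baltimore costs $6.15$. Sending it to Cincinnati and booking it onward costs $0.79+0.87=1.66$. We call this a *split shipment*. Once customers may split, the follower solves a shortest path problem, and a low price on one relation limits the prices on many others. In this paper, we determine how much of the oracle-based approach survives.

Shortest path followers are standard in network pricing. They appear in the toll model of Labbé et al. [13], in its combination with network design by Brotcorne et al. [3], and in the hub model of Erdoğan et al. [6]. In these models, the leader prices some of the arcs and the others have fixed tariffs. Logarithmic approximation guarantees are known for unweighted followers [2, 17], and Briest et al. [2] give polynomial inapproximability for followers with arbitrary demands. In our setting, the leader can sell a direct service on every relation, and competitors enter only through the budgets. Prices that deter splitting have also been studied directly. Heilporn et al. [10] investigate the complexity and polyhedral structure of highway tolls subject to triangle inequalities. Schöbel and Urban [18] study the corresponding no-stopover property of public transport fares. We are not aware of an earlier constant-factor approximation for our problem, even on a fixed network, or of a sharp bound on the profit lost through splitting.

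We first show that one oracle call secures a quarter of the profit that could be earned without splitting (Theorem 1). This is the easy direction. It uses a random bipartition, as Balcan and Blum [1] do for graph pricing, where Lee [14] proved the factor optimal under the Unique Games Conjecture. We then construct instances in which no tariff retains noticeably more than a quarter (Theorem 2). That alone would not prevent an algorithm from approximating the reduced optimum well. We show unconditionally that no oracle-based algorithm beats $1/4$ with subexponentially many calls (Theorem 3). This holds already for hub location costs in a uniform metric, when the admissible hub sets are known only to the oracle. Buchheim [4] gives an impossibility result of this type for robust optimization.

When the network is given, more is possible. We obtain the ratio $3/8-\varepsilon$ from a linear program over price distributions (Theorem 4). Each location receives a random position, and the distance between two positions selects a quantile of the price distribution of their relation. Comparing an LP rounding with a random bipartition follows Grandoni et al. [8], and putting extra probability on the extreme positions follows Kenkre et al. [11]. Their relaxations describe labels of nodes, whereas ours describes a directed metric. Finally, we prove hardness beyond $1/2$ under the Unique Games Conjecture (Theorem 5). This matches our algorithm when splitting barely affects the optimum. For general instances on a given network, the gap between $3/8$ and $1/2$ remains open. The closest hardness result we know concerns fitting a symmetric metric to as many prescribed distances as possible. Cohen-Addad et al. [5] rule out every constant ratio for that problem under the same conjecture. Like them, we use widely separated scales.

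Section 2 presents the model, and Section 3 determines the ratio of oracle-based algorithms. Section 4 deals with pricing a given network. Section 5 discusses our assumptions, and Section 6 concludes.

## 2 The price-setting problem with split shipments

### 2.1 The bilevel model

Let $V$ be a set of $n\ge2$ locations. Let $E$ be the set of ordered pairs of distinct locations, called *relations*. The leader selects a network $x$ from a finite nonempty set $X$. Carrying one unit on relation $e$ then costs $\tilde c_e(x)\ge0$. We assume throughout that

$$\tilde c_{ik}(x)\le \tilde c_{ij}(x)+\tilde c_{jk}(x)\qquad\text{for all }x\in X\text{ and distinct }i,j,k\in V. \tag{1}$$

In single-allocation hub location, $x$ assigns each location $i$ to a hub $x(i)$, and

$$\tilde c_{ij}(x)=c_{i,x(i)}+\alpha\,c_{x(i),x(j)}+c_{x(j),j}$$

with $\alpha\in[0,1]$. Here (1) holds whenever the distances $c\ge0$ satisfy the triangle inequality.

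Each relation $e$ has a finite, possibly empty, set $M_e$ of customers. Customer $z\in M_e$ has a volume $a_e^z>0$, a budget $b_e^z\ge0$, and hence a *reservation price* $v_e^z:=b_e^z/a_e^z$. All data are rational. The leader posts a *tariff* $p\in[0,\infty]^E$. The price $\infty$ can be replaced by any number above all reservation prices.

A *route* for $e=(i,j)$ is a directed path $R$ from $i$ to $j$ in $(V,E)$. Its price is $p(R):=\sum_{f\in R}p_f$, and $d_p(e)$ denotes the least price of a route for $e$. Our problem is

$$
\begin{aligned}
\max\quad&\sum_{e\in E}\ \sum_{z\in M_e:\,y_e^z=1}a_e^z\sum_{f\in R_e}\bigl(p_f-\tilde c_f(x)\bigr)\\
\text{s.t.}\quad&x\in X,\quad p\in[0,\infty]^E\\
&R_e\in\arg\min\{p(R): R\text{ is a route for }e\}&&\forall e\in E\\
&y_e^z=1\iff a_e^z\,p(R_e)\le b_e^z&&\forall e\in E,\ z\in M_e .
\end{aligned}\tag{PS-SPLIT}
$$

Customers split only if this is strictly cheaper. Other ties may be broken arbitrarily. We write $\mathrm{OPT}$ for the optimal value and $\mathrm{OPT}(x)$ for the optimal value with fixed $x$.

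The demand and the profit on relation $e$ at a direct price $s$ are

$$D_e(s):=\sum_{z\in M_e:\,v_e^z\ge s}a_e^z,\qquad \varphi_e(s,x):=\bigl(s-\tilde c_e(x)\bigr)D_e(s),$$

with $\varphi_e(\infty,x):=0$. Define

$$\pi_e(x):=\max_{s\in[0,\infty]}\varphi_e(s,x),\qquad U(x):=\sum_{e\in E}\pi_e(x),\qquad U^*:=\max_{x\in X}U(x).$$

Thus $U^*$ is the optimal value without splitting, as studied in [16].

We call $p$ *split-proof* if $p=d_p$, or equivalently, if $p$ satisfies the triangle inequality.

**Proposition 1.** *For every $x\in X$,*

$$\mathrm{OPT}(x)=\max\Bigl\{\sum_{e\in E}\varphi_e(p_e,x): p\text{ is split-proof}\Bigr\}\le U(x).$$

*The maximum is attained by a tariff $p\ge\tilde c(x)$ each of whose finite entries is a sum of fewer than $n$ reservation prices.*

*Proof.* Replace an arbitrary tariff $p$ by the split-proof tariff $d_p$. The same customers book, and they pay the same amounts. They now ship directly, which by (1) does not increase the leader's cost. So it suffices to consider split-proof tariffs, whose profit is the stated sum.

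If $p$ is split-proof, then so is the componentwise maximum $p':=\max\{p,\tilde c(x)\}$, and no summand decreases. Let $\hat p_e$ be the smallest reservation price on $e$ that is at least $p'_e$, or $\infty$ if there is none. Then $p'\le d_{\hat p}\le\hat p$. Since $D_e$ is constant on $[p'_e,\hat p_e]$, the tariff $d_{\hat p}$ is at least as profitable as $p'$. There are only finitely many choices of $\hat p$, and $d_{\hat p}$ has the required form. □

### 2.2 The prize-collecting oracle

A query to the *prize-collecting oracle* consists of a finite list of prizes $\lambda_e^z\in\mathbb R$ and volumes $\bar a_e^z>0$ for each relation. These need not be related to the actual customers. The oracle returns a network $x\in X$, together with its costs, that maximizes

$$\Phi(x):=\sum_{e\in E}\sum_z\max\bigl\{0,\ \lambda_e^z-\bar a_e^z\,\tilde c_e(x)\bigr\}. \tag{2}$$

Sufficiently large prizes give the classical design problem with fixed demands.

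An *oracle-based algorithm* knows the customers and the cost functions, but learns about $X$ only through the oracle. It must return a member of $X$ and a tariff, whichever optimal answers the oracle gives. We use the main result of [16] in the following form.

**Lemma 1** ([16]). *One can compute in polynomial time a query for which $\Phi(x)=U(x)$ for all $x\in X$.*

*Proof.* As a function of $\tilde c_e(x)$, the value $\pi_e(x)$ is the upper envelope of zero and the affine functions $(v_e^z-\tilde c_e(x))D_e(v_e^z)$. This envelope is convex, piecewise linear and eventually zero. For each breakpoint $s$ at which its slope increases by $\bar a$, include the volume $\bar a$ with the prize $\bar as$. □

## 3 The exact ratio of the oracle-based approach

### 3.1 One oracle call

The leader can prevent splitting by letting every location either send or receive, but not both.

**Theorem 1.** *A deterministic polynomial-time algorithm with one oracle call computes a solution of* (PS-SPLIT) *with profit at least $U^*/4$. In particular,*

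$$\tfrac14U^*\le\mathrm{OPT}\le U^*.$$

*Proof.* Use Lemma 1 to find $x$ with $U(x)=U^*$. For a uniformly random set $A\subseteq V$, each relation leaves $A$ with probability $1/4$. The method of conditional expectations therefore finds a set $A$ with

$$\sum_{i\in A,\ j\notin A}\pi_{ij}(x)\ge\tfrac14U^*.$$

On each relation $e$ leaving $A$, post a maximizer of $\varphi_e(\cdot,x)$. Post $\infty$ elsewhere. Every route with more than one arc has infinite price, so this tariff is split-proof. □

### 3.2 The profit lost through splitting

The tariff above abandons many relations and never adjusts a price to deter splitting. We now show that, in the worst case, nothing better exists. The following instances will be used several times.

**Definition 1.** A *leveled instance with base $K>1$* has zero costs and at most one customer per relation. Each relation with a customer has a *level* $\ell\in\{1,2,\dots\}$, and its reservation price is $K^\ell$. Given $\varepsilon\in(0,1)$ and a split-proof tariff $p$, a relation $e$ of level $\ell$ is *active* if $\varepsilon K^\ell<p_e\le K^\ell$. The set of active relations of level $\ell$ is denoted by $F_\ell$.

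In such an instance, $U^*$ is the sum of all budgets. An active relation earns at most its budget, and an inactive relation earns at most $\varepsilon$ times its budget.

**Lemma 2.** *If $(i,j)\in F_\ell$, then $F_1\cup\dots\cup F_{\ell-1}$ contains no walk from $i$ to $j$ with at most $\varepsilon K$ arcs.*

*Proof.* Such a walk would give $p_{ij}\le\varepsilon K\cdot K^{\ell-1}$. □

We also need a version of Szemerédi's regularity lemma [19], whose short proof we recall. The *density* of $F\subseteq V\times V$ on $A\times B$ is $|F\cap(A\times B)|/(|A||B|)$. The product $A\times B$ is *$\gamma$-regular* for $F$ if this density changes by at most $\gamma$ on passing to any $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge\gamma|A|$ and $|B'|\ge\gamma|B|$.

**Lemma 3.** *For all $\gamma>0$ and $L\in\mathbb N$, there is a number $k_0$ with the following property. Given $F_1,\dots,F_L\subseteq V\times V$, there is a partition of $V$ into at most $k_0$ classes such that the products of two classes that fail to be $\gamma$-regular for some $F_\ell$ have total size at most $\gamma|V|^2$.*

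*Proof.* Define the energy of a partition by summing, over all $\ell$ and all products $A\times B$ of classes, the squared density of $F_\ell$ times $|A||B|/|V|^2$. The energy lies in $[0,L]$. By convexity, no product's contribution decreases under refinement.

If the conclusion fails, choose witnesses $A',B'$ for each irregular product and refine the partition by all of them. A partition with $k$ classes becomes one with at most $k4^k$ classes. Each irregular product gains at least $\gamma^4|A||B|/|V|^2$ in energy, so the total gain is at least $\gamma^5$. Starting from one class, the process stops after at most $L\gamma^{-5}$ steps. □

**Theorem 2.** *For every $\varepsilon>0$ and every sufficiently large $t$, there is an instance with $t$ locations, zero costs and one customer of budget $1$ on each relation such that $U^*=t(t-1)$ and*

$$\mathrm{OPT}\le\bigl(\tfrac14+\varepsilon\bigr)U^*.$$

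*Proof.* It suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. Put $L:=\lceil1/\varepsilon\rceil$, $K:=\lceil4/\varepsilon\rceil$ and $\gamma:=\varepsilon/(4L)$.

Assign independent uniform levels in $\{1,\dots,L\}$ to the relations. For fixed $A,B\subseteq V$ and $\ell$, Hoeffding's inequality shows that

$$\#\{e\in E\cap(A\times B): e\text{ has level }\ell\}\le |A||B|/L+t^{3/2} \tag{3}$$

fails with probability at most $e^{-2t}$. Since $L4^te^{-2t}\to0$, we can fix levels for which (3) always holds. Take the resulting leveled instance with base $K$ and unit budgets.

Consider any split-proof tariff, and apply Lemma 3 to its sets $F_1,\dots,F_L$. Call a product of classes *regular* if it is $\gamma$-regular for all these sets. Let $G_\ell\subseteq V\times V$ be the union of the regular products on which $F_\ell$ has density at least $3\gamma$. Let $W_\ell$ consist of the pairs joined by a walk of two, three or four steps in $G_1\cup\dots\cup G_\ell$, and put $W_0:=\emptyset$.

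We first claim that

$$G_\ell\cap W_{\ell-1}=\emptyset. \tag{4}$$

Otherwise there are classes $A_0,\dots,A_r$, with $2\le r\le4$, such that $A_0\times A_r\subseteq G_\ell$ and each $A_s\times A_{s+1}$ lies in some $G_{\ell'}$ with $\ell'<\ell$. On each of the latter products, consider the arcs of the corresponding set $F_{\ell'}$. Regularity has two consequences:

- Fewer than $\gamma|A_0|$ nodes of $A_0$ have fewer than $\gamma|A_1|$ successors in $A_1$.
- Every subset of $A_s$ of size at least $\gamma|A_s|$ has more than $(1-\gamma)|A_{s+1}|$ successors in $A_{s+1}$.

As $r\ge2$ and $\gamma\le1/2$, all but at most $2\gamma|A_0||A_r|$ pairs in $A_0\times A_r$ are therefore joined by a walk of $r$ active arcs of levels below $\ell$. But $F_\ell$ contains at least $3\gamma|A_0||A_r|$ pairs of this product. This contradicts Lemma 2 and proves (4).

Next, consider the digraph $G_\ell\setminus W_\ell$. It has no loop or transitive triangle, since either would provide a two-step walk parallel to one of its arcs. Opposite arcs would provide such a walk with three steps, and a cyclic triangle would provide one with four steps. So this digraph is an orientation of a simple triangle-free graph. By Mantel's theorem, it has at most $t^2/4$ arcs. Together with (4), this gives

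$$\sum_{\ell=1}^L|G_\ell|\le\sum_{\ell=1}^L\Bigl(\frac{t^2}4+|W_\ell\setminus W_{\ell-1}|\Bigr)\le\Bigl(\frac L4+1\Bigr)t^2 .$$

We now count active relations separately in irregular products, in regular products of density below $3\gamma$, and in the sets $G_\ell$. Using (3) for the last group,

$$\sum_\ell|F_\ell|\le\gamma t^2+3\gamma Lt^2+\sum_\ell\Bigl(\frac{|G_\ell|}L+k_0^2t^{3/2}\Bigr)\le\Bigl(\frac14+2\varepsilon\Bigr)t^2+Lk_0^2t^{3/2}.$$

Inactive relations earn at most $\varepsilon t^2$ in total. Since $L$ and $k_0$ depend only on $\varepsilon$, the profit is at most $(1/4+4\varepsilon)t(t-1)$ for large $t$. □

### 3.3 Further oracle calls do not help

Theorem 2 shows that $U^*$ may overestimate the optimum by a factor approaching $4$. An algorithm could still try to modify its queries until it finds a network that suffers little from splitting. To rule this out, we hide one such network among many networks that are vulnerable to splitting but look at least as good to the oracle.

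**Theorem 3.** *For every $\varepsilon>0$, there is $\eta>0$ such that the following holds for infinitely many $n$. For every randomized oracle-based algorithm making at most $e^{\eta n}$ calls, there are an instance with $n$ locations and $\mathrm{OPT}>0$, and a correct oracle for it, on which the expected profit is at most $(1/4+\varepsilon)\mathrm{OPT}$.*

*The instance has at most one customer per relation and hub location costs with uniform distances and $\alpha=0$. Its set $X$ is a family of admissible hub sets of varying sizes.*

*Proof.* We may assume $\varepsilon<1$ and prove the bound $1/4+O(\varepsilon)$. Put $\rho:=1/4+\varepsilon$, and fix an instance from Theorem 2 with $t\ge3$ locations. Let $V$ consist of $N$ disjoint copies of it, called *blocks*, so that $n=Nt$. There are no customers between different blocks.

Let all distances between distinct locations equal a number $C$ above all reservation prices, let $c_{ii}=0$, and let $\alpha=0$. Regardless of the allocation, a hub set $H$ has costs

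$$\tilde c_{ij}(H)=C\bigl(2-|H\cap\{i,j\}|\bigr).$$

Thus a relation can be profitable only if both its endpoints are hubs.

*The feasible networks.* Put $\beta:=1/(2t^3)$. Let $X_0$ consist of all sets that contain at most $(1+3\varepsilon)\beta N$ blocks entirely and exactly one node of every other block. A split-proof tariff remains split-proof when restricted to a block. Hence

$$\mathrm{OPT}(H)\le(1+3\varepsilon)\rho\,\beta N\,t(t-1)\qquad\forall H\in X_0. \tag{5}$$

Choose a random set $H^*$ independently in each block. Each two-element subset of the block is selected with probability $\beta$, and with the remaining probability no node is selected. Let $X:=X_0\cup\{H^*\}$. If $H^*=\emptyset$, take $X:=X_0$ and set $\mathrm{OPT}(H^*):=0$; the cost formula still defines $\Phi(\emptyset)$.

For each selected pair, post the reservation prices on its two relations. Post $\infty$ everywhere else. This tariff is split-proof and earns $2$ per pair, which is optimal for $H^*$. Consequently,

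$$\mathbb E[\mathrm{OPT}(H^*)]=\beta N\,t(t-1),\qquad \mathrm{OPT}(H^*)\le2N. \tag{6}$$

*A single query.* Put $k_1:=\lceil\varepsilon\beta N\rceil$ and $k_2:=\lceil(1+\varepsilon)\beta N\rceil$. For large $N$, we have $k_1+k_2\le(1+3\varepsilon)\beta N\le N$. Fix a query, and let $\mathcal A$ be the event that $\Phi(H^*)>\max_{H\in X_0}\Phi(H)$. We claim that

$$\Pr[\mathcal A]\le\xi:=\frac2{\varepsilon\beta}\exp\bigl(-\varepsilon^2\beta^2k_1/2\bigr). \tag{7}$$

Each summand of (2) is a nondecreasing convex function of $|H\cap\{i,j\}|\in\{0,1,2\}$. It follows that

$$\Phi(H)=\Phi(\emptyset)+\sum_{S\subseteq V,\ 1\le|S|\le2}w_S\,\mathbf 1[S\subseteq H]\qquad\text{with all }w_S\ge0. \tag{8}$$

Suppose that (7) fails. Call a block $B$ *exposed* if it has a two-element subset $S$ with $\Pr[H^*\cap B=S\mid\mathcal A]>(1+\varepsilon)\beta$.

There are fewer than $k_1$ exposed blocks. Otherwise, choose $k_1$ of them, each with a witness $S$, and let $Y$ count the witnesses selected by $H^*$. Since $Y\le k_1$ and $\mathbb E[Y\mid\mathcal A]>(1+\varepsilon)\beta k_1$,

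$$\Pr\bigl[Y\ge(1+\varepsilon/2)\beta k_1\bigm|\mathcal A\bigr]\ge\varepsilon\beta/2 .$$

Unconditionally, $Y$ is binomial with parameters $k_1$ and $\beta$. By Hoeffding's inequality, the same event has probability at most $\exp(-\varepsilon^2\beta^2k_1/2)$. These two bounds imply (7), contrary to our supposition.

Now construct a random $H'\in X_0$. Include all exposed blocks, as well as $k_2$ blocks chosen uniformly from all $N$ blocks. From each remaining block, independently include one uniformly random node. For every set $S$ of one or two nodes, we have

$$\Pr[S\subseteq H']\ge\Pr[S\subseteq H^*\mid\mathcal A].$$

To see this, distinguish three cases.

- If all nodes of $S$ lie in exposed blocks, the left side is $1$.
- If $S$ consists of two nodes of one unexposed block, the left side is at least $k_2/N\ge(1+\varepsilon)\beta$, which bounds the right side.
- Otherwise, $S$ has at most one node per block and contains a node of an unexposed block. The left side is at least $t^{-2}$, and the right side is at most $(t-1)(1+\varepsilon)\beta\le t^{-2}$.

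By (8), it follows that $\mathbb E[\Phi(H')]\ge\mathbb E[\Phi(H^*)\mid\mathcal A]>\max_{H\in X_0}\Phi(H)$. This is impossible because $H'\in X_0$, so (7) holds.

*Adaptive queries.* Fix an oracle for $X_0$. Let the oracle for $X$ give the same answer unless $H^*$ is strictly better. Fix the algorithm's random bits and consider its run on $X_0$. This run makes at most $e^{\eta n}$ queries and returns a member of $X_0$. By (7), the run on $X$ is identical except with probability at most $e^{\eta n}\xi$.

By (5) and (6), the profit averaged over the random bits and over $H^*$ is at most

$$(1+3\varepsilon)\rho\,\mathbb E[\mathrm{OPT}(H^*)]+2Ne^{\eta n}\xi .$$

For $\eta:=\varepsilon^3\beta^3/(4t)$, the last term tends to zero. Since $\mathrm{OPT}\ge\mathrm{OPT}(H^*)$, some outcome of $H^*$ gives an expected profit of at most $((1+3\varepsilon)\rho+o(1))\mathrm{OPT}$. Finally, $\mathrm{OPT}>0$ for large $N$, because some member of $X_0$ contains a full block. □

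Membership tests for $X$ would not help either, since any fixed set equals $H^*$ with probability at most $(1-\beta)^N$. Combining Theorems 1 and 3 gives our main result.

**Corollary 1.** *The best constant approximation ratio for* (PS-SPLIT) *among oracle-based algorithms with $e^{o(n)}$ calls is exactly $1/4$. It is attained deterministically with one call.*

## 4 Pricing a given network

We now fix $x$ and omit it from the notation. In particular, $\mathrm{OPT}$ and $U$ refer to this network. We assume $U>0$, as the problem is trivial otherwise. The quantity

$$\omega:=\mathrm{OPT}/U\in[1/4,1]$$

is the fraction of the profit that can be retained under splitting.

### 4.1 Rounding by quantiles

**Theorem 4.** *For every rational $\varepsilon\in(0,1)$, a randomized algorithm computes a split-proof tariff for a given network with expected profit at least*

$$\max\Bigl\{\frac1{4\omega},\ \frac{1-\varepsilon}{2(2-\omega)}\Bigr\}\mathrm{OPT}\ \ge\ (1-\varepsilon)\,\frac38\,\mathrm{OPT}.$$

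*Its expected running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* The tariff of Theorem 1 earns at least $U/4=\mathrm{OPT}/(4\omega)$. We construct a second tariff that achieves the other term, and return the better one. The last inequality of the theorem follows by distinguishing $\omega\le2/3$ and $\omega\ge2/3$.

*The relaxation.* Scale budgets and costs so that all costs and reservation prices are integers. Let $v_{\max}$ be the largest reservation price, and put $\delta:=\varepsilon/(n+2)$. We choose markups from the set

$$\Gamma:=\{0,\infty\}\cup\{(1+\delta)^r: r\in\mathbb Z_{\ge0},\ (1+\delta)^r\le nv_{\max}\},$$

which has polynomial size. For each relation $e$, introduce a probability distribution $(\mu_{e,g})_{g\in\Gamma}$ and write

$$T_e(s):=\sum_{g\in\Gamma,\ g>s}\mu_{e,g},\qquad \sigma_{ijk}:=\tilde c_{ij}+\tilde c_{jk}-\tilde c_{ik}\ge0 .$$

Our linear program maximizes $\sum_{e,g}\mu_{e,g}\,\varphi_e(\tilde c_e+g)$ over these distributions, subject to

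$$T_{ik}\bigl((1+\delta)(g+g')+\sigma_{ijk}\bigr)\le T_{ij}(g)+T_{jk}(g') \tag{9}$$

for all distinct $i,j,k$ and all finite $g,g'\in\Gamma$. Let $Z$ be its optimal value. Clearly $Z\le U$.

Take an optimal tariff $p^*$ as in Proposition 1. Its finite markups are integers between $0$ and $nv_{\max}$. So there are $g_e^*\in\Gamma$ with $g_e^*\le p_e^*-\tilde c_e\le(1+\delta)g_e^*$. If $g_{ij}^*\le g$ and $g_{jk}^*\le g'$, the triangle inequality for $p^*$ yields $g_{ik}^*\le(1+\delta)(g+g')+\sigma_{ijk}$. Hence the point masses at $g_e^*$ satisfy (9). Lowering a price does not reduce demand, so

$$Z\ge\mathrm{OPT}/(1+\delta).$$

*The rounding.* Fix an optimal solution of the linear program. For $\theta\in(0,1]$, define

$$Q_e(\theta):=\min\{g\in\Gamma:T_e(g)\le\theta\}.$$

If $\theta$ is uniform, then $Q_e(\theta)$ has distribution $\mu_e$.

Put $\tau:=Z/U$ and $q:=1/(2-\tau)$. Give each location $i$ an independent position $h_i$. With probability $q$, it is uniform in $(0,1)$. Otherwise it is $0$ or $1$, each with probability $(1-q)/2$. Set

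$$g_{ij}:=\begin{cases}Q_{ij}(h_j-h_i)&\text{if }h_i<h_j,\\ \infty&\text{otherwise,}\end{cases}\qquad p_{ij}:=\tilde c_{ij}+g_{ij},$$

and output $d_p$. The differences of positions are only compared with rational numbers, so their bits can be generated on demand in expected polynomial time.

*The effect of splitting.* For distinct $i,j,k$, we claim that

$$g_{ik}\le(1+\delta)(g_{ij}+g_{jk})+\sigma_{ijk}. \tag{10}$$

If the right side $s$ is finite, then $h_i<h_j<h_k$, and (9) gives

$$T_{ik}(s)\le(h_j-h_i)+(h_k-h_j)=h_k-h_i .$$

The function $T_{ik}$ takes the same value at the largest element of $\Gamma$ not exceeding $s$. Thus $g_{ik}\le s$, which proves (10).

It follows by induction that every route $R$ from $i$ to $k$ with $r$ arcs satisfies

$$g_{ik}\le(1+\delta)^{r-1}\bigl(p(R)-\tilde c_{ik}\bigr).$$

Indeed, this is an equality for $r=1$. If $R$ consists of $R'$ followed by $(j,k)$, apply (10) and the induction hypothesis, and use

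$$p(R)-\tilde c_{ik}=\bigl(p(R')-\tilde c_{ij}\bigr)+g_{jk}+\sigma_{ijk},$$

where all three terms are nonnegative.

Therefore $\tilde c_e+(1+\delta)^{-n}g_e\le d_p(e)\le p_e$ for every relation $e$. Since demand is nonincreasing,

$$\varphi_e(d_p(e))\ge(1+\delta)^{-n}\varphi_e(p_e)\ge0. \tag{11}$$

*The expected profit.* Define $f(\theta):=\sum_e\varphi_e(\tilde c_e+Q_e(\theta))$. Then $0\le f\le U$ and $\int_0^1f=\tau U$. For every relation $(i,j)$, the distribution of $h_j-h_i$ has the following density on $(0,1)$:

$$\nu(\theta)=q(1-q)+q^2(1-\theta).$$

The first term comes from one uniform and one extreme position, and the second from two uniform positions. Since $\nu$ is decreasing, $\int\nu f$ is smallest if $f$ equals $U$ on $[1-\tau,1]$ and vanishes elsewhere. Hence

$$\mathbb E\Bigl[\sum_e\varphi_e(p_e)\Bigr]\ge\int_0^1\nu f\ge U\Bigl(q(1-q)\tau+\frac{q^2\tau^2}2\Bigr)=\frac{\tau\,U}{2(2-\tau)} .$$

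As $\tau\ge\omega/(1+\delta)$, the last expression is at least $\mathrm{OPT}/\bigl(2(2-\omega)(1+2\delta)\bigr)$. The result follows from (11) and $(1+\delta)^{-n}(1+2\delta)^{-1}\ge1-\varepsilon$. □

### 4.2 Hardness beyond one half

The guarantee of Theorem 4 tends to $1/2$ as $\omega\to1$ and $\varepsilon\to0$. We show that this limit is optimal under Khot's Unique Games Conjecture [12]. A proof of the conjecture has been announced in [15]; we keep it as an explicit hypothesis.

We use the following theorem of Guruswami, Håstad, Manokaran, Raghavendra and Charikar [9]. Fix an arity $k$ and a payoff function $P$ from the permutations of $k$ elements to $[0,1]$. An instance consists of $k$-tuples of distinct elements of a ground set, with nonnegative weights summing to one. A linear order of the ground set induces a permutation on each tuple, and its value is the weighted sum of their payoffs. *Under the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard to distinguish instances with an order of value at least $\max P-\varepsilon$ from instances in which every order has value at most $\mathbb E[P]+\varepsilon$.* The expectation is over a uniformly random permutation.

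**Theorem 5.** *Assume the Unique Games Conjecture. For every $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish instances with $\mathrm{OPT}\ge(1-\varepsilon)U$ from instances with $\mathrm{OPT}\le(1/2+\varepsilon)U$. This holds for a given network with zero costs and at most one customer per relation.*

*Proof.* It suffices to obtain the thresholds $1-2\varepsilon$ and $1/2+4\varepsilon$ for arbitrarily small $\varepsilon$.

*The payoff function.* We use arity $2r$ and write tuples as $(u_1,\dots,u_r,w_r,\dots,w_1)$. For an order of these elements, let $\mathrm{cut}$ be the maximum, over all dividing points, of the number of $u$'s before the point plus the number of $w$'s after it. Let $\mathrm{lis}$ be the length of a longest increasing subsequence of the tuple. Define

$$\psi:=\min\Bigl\{1,\frac{\mathrm{cut}+2\,\mathrm{lis}}{2r}\Bigr\},\qquad P:=\frac{\psi+\mathbf 1[\text{the tuple is increasing}]}2 .$$

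Then $\max P=1$. For a random order and positive integers $h$, the reflection principle and a union bound respectively give

$$\Pr[\mathrm{cut}\ge r+h]=\frac{\binom{2r}{r+h}}{\binom{2r}r}\le e^{-h^2/(2r)},\qquad \Pr[\mathrm{lis}\ge h]\le\frac{\binom{2r}h}{h!}\le\Bigl(\frac{2re^2}{h^2}\Bigr)^h .$$

Thus $\mathbb E[\psi]\le1/2+O(r^{-1/2})$. Fix $r$ large enough that $2\,\mathbb E[P]\le1/2+\varepsilon$.

*The pricing instance.* Given an ordering instance for $P$, take its ground set as locations and add a new location $o$ for each tuple. For $\ell=1,\dots,r$, place one customer on each of the relations $(u_\ell,o)$ and $(o,w_\ell)$. Both relations have level $\ell$, and their budget is the weight of the tuple divided by $2r$. Use the base $K:=\lceil n/\varepsilon\rceil$, where $n$ is the total number of locations. This leveled instance has polynomial size, and $U=1$.

*Completeness.* Suppose that some order has value at least $1-\varepsilon$. Every tuple that is not increasing has payoff at most $1/2$, so the increasing tuples have weight at least $1-2\varepsilon$. Post the reservation prices on their relations and $\infty$ elsewhere.

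Routes of finite price between ground elements can only go upward in the order. Consider an increasing tuple. A finite-price route from $u_\ell$ to $o$ must end with an arc $(u_{\ell'},o)$ with $\ell'\ge\ell$. A finite-price route from $o$ to $w_\ell$ must begin with an arc $(o,w_{\ell'})$ with $\ell'\ge\ell$. In both cases, the route costs at least $K^\ell$. All customers of this tuple therefore pay their full budgets, and $\mathrm{OPT}\ge1-2\varepsilon$.

*Soundness.* Suppose that every order has value at most $\mathbb E[P]+\varepsilon$. Consider any split-proof tariff. Let $F_{\le\ell}$ be the digraph of its active relations of levels at most $\ell$.

Order the strong components of $F_{\le r}$ topologically. Within each, order the strong components of $F_{\le r-1}$ topologically. Continue down to $F_{\le0}$, whose components are single nodes. This produces a linear order $\prec$ of all locations with two properties, for every $\ell$:

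- Each strong component of $F_{\le\ell}$ is an interval.
- Each arc of $F_{\le\ell}$ between different strong components points forward.

For the second property, consider the largest index $\ell'\ge\ell$ at which the endpoints lie in different components. The arc belongs to $F_{\le\ell'}$, so the topological order chosen at that stage places its tail before its head.

Fix a tuple with new location $o$. At most $\mathrm{cut}$ of its $2r$ relations point forward. To bound the backward ones, let $I_\ell$ be the strong component of $o$ in $F_{\le\ell}$. These are nested intervals containing $o$. If an active relation of level $\ell$ of this tuple points backward, its other endpoint lies in $I_\ell$ by the second property. By Lemma 2, that endpoint does not lie in $I_{\ell-1}$.

Suppose that $(u_\ell,o)$ and $(u_{\ell'},o)$ are active and backward, with $\ell<\ell'$. Both $u_\ell$ and $u_{\ell'}$ lie after $o$, and the interval $I_{\ell'-1}$ contains the former but not the latter. Hence $u_\ell\prec u_{\ell'}$. Likewise, if $(o,w_\ell)$ and $(o,w_{\ell'})$ are active and backward, then $w_{\ell'}\prec w_\ell$. The endpoints of backward active relations thus form two increasing subsequences of the tuple, so there are at most $2\,\mathrm{lis}$ of them.

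The fraction of active relations of the tuple is consequently at most $\psi\le2P$, evaluated at the restriction of $\prec$ to the ground set. Summing over all tuples and adding the inactive relations, the profit is at most

$$2(\mathbb E[P]+\varepsilon)+\varepsilon\le\tfrac12+4\varepsilon .\qquad\square$$

These instances can be viewed as hub location instances with one hub and zero distances. Their prize-collecting problem is trivial, so the hardness is caused entirely by the customers' choice of routes.

## 5 Generalizations and limitations

### 5.1 Other design problems

Theorem 1 uses no property of $X$ beyond (1). It therefore also covers metric hub location with multiple allocation, as well as arbitrary side constraints on the network alone. If the oracle only guarantees a fraction $\rho$ of the optimal value of (2), the same proof gives the ratio $\rho/4$. If $X$ can be enumerated in polynomial time, Theorem 4 gives the ratio $3/8-\varepsilon$ for joint design and pricing. An example is multiple allocation with a constant number of hubs.

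Suppose that a setup cost $\tilde c(x)$ is subtracted in both the leader's and the oracle's objective. After dividing the prizes and volumes of Lemma 1 by four, the algorithm of Theorem 1 earns at least

$$\max_{x\in X}\bigl(\tfrac14U(x)-\tilde c(x)\bigr).$$

The factor then applies to the operating profit, and the bound is no longer a multiplicative guarantee for the net profit.

### 5.2 Symmetric tariffs

As in [16], we have allowed different prices in opposite directions. This freedom is essential.

**Proposition 2.** *Suppose that tariffs must satisfy $p_{ij}=p_{ji}$. For every $n\ge2$ and $\varepsilon\in(0,1)$, there is an instance in which splitting reduces the optimal profit to at most a fraction $2/n+\varepsilon$ of its value without splitting. Moreover, no oracle-based algorithm with $e^{o(n)}$ calls has a positive constant approximation ratio.*

*Proof.* Take a leveled instance with unit budgets on all relations and base $K:=\lceil n/\varepsilon\rceil$. Give each unordered pair its own level, shared by its two directions. Without splitting, a symmetric tariff earns $n(n-1)$.

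With splitting, we may again restrict ourselves to split-proof tariffs, since $d_p$ is symmetric whenever $p$ is. The active unordered pairs form a forest, because the pair of highest level on a cycle would contradict Lemma 2. The profit is therefore at most $2(n-1)+\varepsilon n(n-1)$.

For the second statement, use this instance on $t$ locations as the block in the proof of Theorem 3, with $\rho=2/t+\varepsilon$. The tariff used for $H^*$ is symmetric, so the proof applies unchanged. Since $\rho$ can be arbitrarily small, the claim follows. □

## 6 Conclusion

We have determined what a prize-collecting oracle can achieve when customers combine the leader's services. For unit costs satisfying the triangle inequality, without setup costs and with direction-dependent prices, the exact reduction of [16] becomes an approximation with ratio $1/4$. The same constant is the worst-case fraction of profit that survives splitting, and subexponentially many oracle calls cannot improve it.

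For a given network, we have placed the approximability between $3/8$ and $1/2$, with the upper bound conditional on the Unique Games Conjecture. Our bounds meet when almost all profit can be retained, but we have not closed the gap in general. Our worst-case instances use widely spread reservation prices, and it would be useful to know the exact loss as a function of this spread. Customers who combine the leader's services with those of a competitor, as in [6], are not covered by our algorithms.
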